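\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\clip}{{\mathcal C}_U}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp rates for Laplacian-based neural operators]{Sharp Approximation Rates of Laplacian-Based Neural Operators for Reaction-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laplacian-based neural operators approximate the solution operators of reaction-diffusion systems at polynomial cost. For $m$ components in $n$ space dimensions, a Lipschitz reaction term and a short time interval, Furuya, Ozawa and Wang reach accuracy $\epsilon$ with $\epsilon^{-(n+m+1)}$ neurons, up to logarithms. In this paper, we determine the optimal exponent. With the same architecture and hypotheses, and on an arbitrary time interval, $\epsilon^{-\gamma/2-o(1)}$ neurons and $\epsilon^{-\gamma-o(1)}$ parameters suffice, where $\gamma\le\max\{m,(n+m+1)/2\}$ is explicit. The depth is $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ and the spectral rank is $O(\epsilon^{-n})$. For two species in the plane, the number of neurons drops from $\epsilon^{-5}$ to $\epsilon^{-1-o(1)}$. We prove that the rank is optimal, and that both exponents are optimal among neural operators of subpolynomial depth with polynomially bounded parameters.
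\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion systems model quantities that spread in space while interacting locally. The Gierer-Meinhardt and Gray-Scott systems \cite{GM,Pearson} are standard examples, and both produce intricate patterns from only two species. Applications often require such a system to be solved for many initial states, which makes it attractive to approximate the solution operator once and for all.

Neural operators \cite{Kovachki23} are designed for this task. They are universal approximators, but an operator about which only finite smoothness is known may require exponentially many parameters \cite{LS}. For the solution operators of several PDEs, the cost is known to be polynomial in the inverse accuracy; see, for instance, \cite{KLM,FTO}.

Furuya, Ozawa and Wang \cite{FOW} proved a result of this kind for systems with $m$ components on a domain in $\R^n$ and a Lipschitz reaction term $F(x,t,u)$. On a sufficiently short time interval, their Laplacian-based neural operator has $L^2$ error at most $\epsilon$, and its depth $L$, number of neurons $H$ and spectral rank $N$ satisfy
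\begin{equation}\label{eq:FOW}
L\lesssim(\log\epsilon^{-1})^2,\qquad H\lesssim\epsilon^{-(n+m+1)}(\log\epsilon^{-1})^2,\qquad N\lesssim\epsilon^{-n}.
\end{equation}
We show that the true size of the network is governed by the exponent
\begin{equation}\label{eq:gamma}
\begin{gathered}
\gamma=\gamma(n,m):=\max\Bigl\{m,\ \frac{n+2m+2}{4},\ \frac{n+m+1}{s_n}\Bigr\},\\
s_n:=\min\Bigl\{\frac{n+3}{2},\ \frac{n+8}{4},\ 3\Bigr\}.
\end{gathered}
\end{equation}

\subsection{Related work}

The strategy of matching the layers of a neural operator with Picard iterates was developed in \cite{FTO} for scalar autonomous equations, and in \cite{FOW} for systems. Generalization bounds for such models are given in \cite{TS}. Schaeffer \cite{Schaeffer} treats autonomous laws $f(u,\nabla u)$ composed of multilinear and componentwise $C^s$ maps. That work obtains depth $O((\log\epsilon^{-1})^2)$ for errors in stronger norms, covers longer time intervals, and proves lower bounds for continuously selected weights, which are sharp up to logarithms for a class of gradient-dependent laws. Its parameter savings come from the compositional structure of the law, which a general Lipschitz function $F(x,t,u)$ does not have.

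The constructions in \cite{FTO,FOW,Schaeffer} approximate the nonlinearity uniformly. In \cite{FOW} this is done with the networks of \cite{Yar17}. Using those of \cite{SYZ} instead would already lower the exponent of $H$ in \eqref{eq:FOW} to $(n+m+1)/2$. However, any uniform approximation has to encode about $\epsilon^{-(n+m+1)}$ bits, which is the metric entropy of the Lipschitz class \cite{KT}. We pass this barrier by using a network that is not uniformly close to $F$, but has nearly the same Duhamel integral along every solution. Metric entropy has been studied for general Lipschitz operators in \cite{Lanthaler24} and for classes of autonomous ODEs in \cite{PB}.

Several of our tools are borrowed. The sampling scheme combines Maurey's empirical method \cite{Pisier} with multilevel Monte Carlo \cite{Heinrich,Giles} and the median trick \cite{JVV}. Lemma~\ref{lem:local} adapts the ideas of determining nodes \cite{FT} and of entropy per unit volume \cite{CE}. Storing $M$ numbers in $O(\sqrt M)$ neurons is known from \cite{SYZ,DDFHP}, and our hat functions are those of \cite{Yar18}. The lower bound uses random trigonometric polynomials \cite{SZ}, the idea behind the Fourier slice theorem \cite{Natterer}, and the passage from global to local packings in \cite{YB}.

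\subsection{Contributions}

\begin{itemize}
\item \textbf{An improved quantitative approximation theorem.}
On any time interval, the architecture of \cite{FOW} reaches accuracy $\epsilon$ with depth $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$, rank $O(\epsilon^{-n})$, $\epsilon^{-\gamma/2-o(1)}$ neurons and $\epsilon^{-\gamma-o(1)}$ polynomially bounded parameters (Theorem~\ref{thm:main}).

\item \textbf{Matching lower bounds.}
The rank cannot be reduced for any reaction term. For all $n$ and $m$, the family of solution operators has metric entropy $\epsilon^{-\gamma+o(1)}$. The exponents $\gamma/2$ and $\gamma$ are optimal for networks of subpolynomial depth with polynomially bounded parameters (Theorem~\ref{thm:lower}).
\end{itemize}

\section{The generalized reaction-diffusion system}

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^{2+\alpha}$ boundary. Fix any $T>0$, and put $Q:=\Omega\times(0,T)$, $Y:=L^2(Q,\R^m)$ and $\bar d:=n+m+1$. We consider
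\begin{equation}\label{eq:pde}
u_t-D\Delta u+Ju=F(x,t,u)\quad\text{in }Q,\qquad u(\cdot,0)=u_0,
\end{equation}
where $D=\operatorname{diag}(d_1,\dots,d_m)$ and $J=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ have positive diagonal entries. Either all components satisfy the homogeneous Dirichlet condition, or all satisfy the homogeneous Neumann condition.

Given $U_0,M_F,L_F>0$, let $\cX:=\{u_0\in L^\infty(\Omega,\R^m):\|u_0\|_\infty\le U_0\}$, and let $\cF$ be the class of maps $F:\bar\Omega\times[0,T]\times\R^m\to\R^m$ such that
\begin{equation}\label{eq:F}
|F|\le M_F,\qquad |F(x,t,z)-F(x',t',z')|\le L_F(|x-x'|+|t-t'|+|z-z'|).
\end{equation}
These are the hypotheses placed on the clipped reaction term in \cite{FOW}. By clipping, our upper bounds also apply to a locally Lipschitz reaction term, on any time interval on which the solutions starting in $\cX$ are uniformly bounded. Constants $C,c>0$ may change from line to line. They depend only on $\Omega,m,D,J,T,U_0,M_F,L_F$ and the boundary condition.

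Let $A_i:=-d_i\Delta+\lambda_i$, $A:=\operatorname{diag}(A_1,\dots,A_m)$ and $P(t):=e^{-tA}$, and write
\[
(\cI g)(t):=\int_0^tP(t-s)g(s)\,ds,\qquad F[u](x,t):=F(x,t,u(x,t)).
\]
For $F\in\cF$ and $u_0\in\cX$, problem \eqref{eq:pde} has a unique bounded mild solution
\[
u=Pu_0+\cI F[u]
\]
on $[0,T]$; see \cite{Rothe}. It is continuous for $t>0$, and its components are bounded by $U_0+TM_F$. We write $\Gamma_F^+(u_0):=u$. Fix an integer $U\ge U_0+TM_F$ with $\bar Q\subset(-U,U)^{n+1}$, and let $\clip$ be the nearest-point projection of $\R^m$ onto $[-U,U]^m$. Then $\clip u=u$.

We use two classical facts. First, the kernel $p_i$ of $e^{-tA_i}$ is nonnegative, satisfies $\int_\Omega p_i(t,x,y)\,dy\le1$, and obeys
\begin{equation}\label{eq:gauss}
p_i+t^{1/2}|\nabla_xp_i|+t|\partial_tp_i|\le Ct^{-n/2}e^{-c|x-y|^2/t},\qquad 0<t\le T;
\end{equation}
see \cite[Chapter IV]{LSU} and \cite{GaMe}. We put $p:=p_1+\dots+p_m$. Second, the orthonormal eigenpairs $(\mu_j,\phi_j)_{j\ge1}$ of $-\Delta$, in increasing order, satisfy Weyl's law $\mu_{N+1}\asymp N^{2/n}$ for $N\ge1$.

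Let $\Pi_N$ be the componentwise projection onto $\phi_1,\dots,\phi_N$, and set $P_N:=\Pi_NP$ and $\cI_N:=\Pi_N\cI$. Both $\cI$ and $\cI_N$ have norm at most $T$ on $Y$. Parseval's identity and Young's inequality in time give
\begin{equation}\label{eq:tailY}
\|(P-P_N)u_0\|_Y\le CN^{-1/n}\|u_0\|_{L^2},\qquad\|\cI-\cI_N\|_{Y\to Y}\le CN^{-2/n},
\end{equation}
as in \cite[Section 4, Step 1]{FOW}. By \eqref{eq:gauss}, $\|P(s)\|_{L^2\to L^\infty}\le Cs^{-n/4}$. Factoring out $P(s)$ with $s=t/2$ and $s=TN^{-2/n}$, respectively, we obtain
\begin{equation}\label{eq:tailinf}
\|P(t)-P_N(t)\|_{L^2\to L^\infty}\le Ct^{-n/4}e^{-ctN^{2/n}},\qquad\|P_N(t)\|_{L^2\to L^\infty}\le CN^{1/2}.
\end{equation}

The next lemma says that, near a given point at positive time, there are few distinguishable solutions.

\begin{lemma}\label{lem:local}
Let $F\in\cF$, $(x,t)\in Q$, and let $\kappa\ge2$ be an integer. There is a finite set $\cX'\subset\cX$ with $\log\#\cX'\le C\kappa^{2+3n/2}$ and the following property. For each $u_0\in\cX$ there is $u_0'\in\cX'$ such that the corresponding solutions satisfy
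\[
|u(y,s)-u'(y,s)|\le C2^{-\kappa}e^{|y-x|/\sqrt t},\qquad y\in\Omega,\quad t/4\le s\le t.
\]
\end{lemma}

\begin{proof}
Put $\rho(y):=e^{-|y-x|/\sqrt t}$ and $\|f\|_\rho:=\|\rho f\|_\infty$. For $0<s\le t$ we have $\rho(y)/\rho(y')\le e^{|y-y'|/\sqrt s}$, so \eqref{eq:gauss} gives
\begin{equation}\label{eq:weighted}
\|P(s)f\|_\rho+s^{1/2}\|\nabla P(s)f\|_\rho\le C\|f\|_\rho.
\end{equation}
Let $v=u-u'$ be the difference of two solutions. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
\|v(s')\|_\rho\le C\|v(s)\|_\rho,\qquad0\le s\le s'\le t.
\end{equation}
Let $\theta\in(0,1)$ and an integer $M_0\ge1$ be constants to be fixed. Set $M:=M_0\kappa$, $\tau:=t/(4M)$ and $s_l:=l\tau$. Duhamel's formula and \eqref{eq:gronwall} show that
\[
\|v(s_{l+1})-P(\tau)v(s_l)\|_\rho\le C\tau\|v(s_l)\|_\rho,\qquad 0\le l<M.
\]

Let $\mathcal Z$ be a maximal $\theta\sqrt\tau$-separated subset of $\Omega':=\{y\in\Omega:|y-x|\le\kappa\sqrt t\}$. Since $\partial\Omega$ is regular, each $y\in\Omega'$ is joined to some $y'\in\mathcal Z$ by a curve in $\Omega$ of length at most $C\theta\sqrt\tau$. Along this curve $\rho$ varies by a bounded factor. The gradient bound in \eqref{eq:weighted} therefore yields
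\[
\rho(y)|v(y,s_{l+1})|\le|v(y',s_{l+1})|+C(\theta+\tau)\|v(s_l)\|_\rho.
\]
Outside $\Omega'$ we have $\rho|v|\le Ce^{-\kappa}$. Fix $\theta$ and $M_0$ so that $C(\theta+T/M_0)\le1/2$.

Suppose that $|v|\le2^{-\kappa}$ at all nodes $(y',s_l)$ with $y'\in\mathcal Z$ and $1\le l\le M$. Then $\|v(s_{l+1})\|_\rho\le\frac12\|v(s_l)\|_\rho+C2^{-\kappa}$, and hence $\|v(t/4)\|_\rho\le C2^{-\kappa}$. By \eqref{eq:gronwall} the same bound holds on $[t/4,t]$.

There are at most $C\kappa^{1+3n/2}$ nodes. Group the initial data by the values of their solutions at the nodes, rounded to a grid of mesh $2^{-\kappa}/\sqrt m$. Each node has at most $C2^{m\kappa}$ rounded values, so one representative from each nonempty group gives the required set $\cX'$.
\end{proof}

\section{Neural operators and quantitative approximation theorems}

\subsection{Neural operator architectures}

We use the architecture of \cite{FOW}, together with the positional encoding used in the proof given there.

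\begin{definition}[Neural operator]\label{def:NO}
A neural operator is a map $\Gamma:u_0\mapsto U^{(L+1)}$ computed as follows.

\smallskip\noindent
1. {\bf (Input layer)} $U^{(1)}:=C^{(0)}P_Nu_0+b^{(0)}$, where $b^{(0)}(x,t):=(x,t,0,\dots,0)\in\R^{r_1}$.

\smallskip\noindent
2. {\bf (Hidden layers)} For $1\le\ell\le L-1$,
\[
U^{(\ell+1)}:=\operatorname{ReLU}\bigl(W^{(\ell)}U^{(\ell)}+C^{(\ell,1)}\cI_N(C^{(\ell,2)}U^{(\ell)})+b^{(\ell)}\bigr).
\]
3. {\bf (Output layer)} $U^{(L+1)}$ is given by the same formula with $\ell=L$ and without the activation.

\smallskip
Here $r_{L+1}=m$. The parameters are the entries of $C^{(0)}\in\R^{r_1\times m}$, $W^{(\ell)}\in\R^{r_{\ell+1}\times r_\ell}$, $C^{(\ell,1)}\in\R^{r_{\ell+1}\times m}$, $C^{(\ell,2)}\in\R^{m\times r_\ell}$ and $b^{(\ell)}\in\R^{r_{\ell+1}}$. We write $L(\Gamma)=L$ for the depth, $H(\Gamma)=r_1+\dots+r_L$ for the number of neurons, and $N(\Gamma)=N$ for the spectral rank. The number of nonzero parameters is $S(\Gamma)$, and their largest modulus is $B(\Gamma)$.
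\end{definition}

There are at most $CH(\Gamma)^2$ parameters in total. For maps $\cX\to Y$ we put
\[
\dist(\Gamma,\Gamma'):=\sup_{u_0\in\cX}\|\Gamma(u_0)-\Gamma'(u_0)\|_Y.
\]

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $n,m\ge1$ and $T>0$, and let $\gamma$ be given by \eqref{eq:gamma}. For every $F\in\cF$ and $\epsilon\in(0,1/16)$ there is a neural operator $\Gamma$ such that $\dist(\Gamma,\Gamma_F^+)\le\epsilon$ and
\[
L(\Gamma)\le C\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}},\qquad
H(\Gamma)\le\epsilon^{-\gamma/2}e^{C\sqrt{\log\epsilon^{-1}}},\qquad
N(\Gamma)\le C\epsilon^{-n}.
\]
Moreover, $S(\Gamma)\le\epsilon^{-\gamma}e^{C\sqrt{\log\epsilon^{-1}}}$ and $B(\Gamma)\le\epsilon^{-C}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n,m\ge1$ and $T>0$.
\begin{enumerate}
\item[(i)] For every $F\in\cF$ and every neural operator $\Gamma$,
\[
\dist(\Gamma,\Gamma_F^+)\ge cN(\Gamma)^{-1/n}.
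\]
\item[(ii)] Let $\epsilon>0$ be sufficiently small and let $L,H,S,B\ge2$. Suppose that every $\Gamma_F^+$, $F\in\cF$, is within distance $\epsilon$ of a neural operator $\Gamma$, of any rank, with $L(\Gamma)\le L$, $H(\Gamma)\le H$, $S(\Gamma)\le S$ and $B(\Gamma)\le B$. Then
\[
\min\{S,H^2\}\,L\log(BH/\epsilon)\ge c\,\epsilon^{-\gamma}(\log\epsilon^{-1})^{-1-\gamma/2}.
\]
\item[(iii)] The logarithm of the $\epsilon$-covering number of $\{\Gamma_F^+:F\in\cF\}$ with respect to $\dist$ is $\epsilon^{-\gamma+o(1)}$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

Part (i) shows that the rank in Theorem~\ref{thm:main} is optimal up to a constant. If $L\log(BH)=\epsilon^{-o(1)}$, as in Theorem~\ref{thm:main}, then part (ii) gives $H\ge\epsilon^{-\gamma/2+o(1)}$ and $S\ge\epsilon^{-\gamma+o(1)}$. The table lists the optimal exponent $\gamma/2$ of the number of neurons, with the exponent from \eqref{eq:FOW} in parentheses.
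\[
\begin{array}{c|ccc}
&m=1&m=2&m\ge3\\\hline
n=1&3/4\ \ (3)&1\ \ (4)&m/2\ \ (m+2)\\
n=2&4/5\ \ (4)&1\ \ (5)&m/2\ \ (m+3)\\
n=3&10/11\ \ (5)&9/8\ \ (6)&m/2\ \ (m+4)
\end{array}
\]

\section{Proof of Theorem~\ref{thm:main}}

Fix $F\in\cF$ and write $u=\Gamma_F^+(u_0)$. Let $k$ be a large integer, and put
\[
h_j:=2^{-jk}\quad(0\le j\le k),\qquad\delta:=h_k=2^{-k^2}.
\]
Factors of the form $C^k$, which absorb powers of $k$, are subpolynomial in $\delta^{-1}$. Until the final step, $N$ is any integer with
\begin{equation}\label{eq:Nrange}
\delta^{-3n/4}\le N\le\delta^{-n}.
\end{equation}
For a random function $X$ that depends on $u_0$, we set
\[
\cE[X](x,t):=\E\sup_{u_0\in\cX}|X(x,t)|.
\]
The probability space will be finite and the functions $X$ continuous, so these suprema are measurable.

\medskip
\noindent{\bf Step 1. Multilevel sampling of the reaction term.}

Extend $F$ to a map on $\R^{n+1}\times\R^m$ with supremum norm and Lipschitz constant at most $C$. The hyperplanes $\{y_i\in\Z\}$ and $\{y_i-y_l\in\Z\}$, $i\ne l$, cut $\R^m$ into the simplices of the Kuhn triangulation. Its nodal basis consists of the integer translates of
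\[
\Lambda(y):=\bigl(1-\max\{0,y_1,\dots,y_m\}+\min\{0,y_1,\dots,y_m\}\bigr)_+.
\]
Let $\mathcal Q_j$ be the partition of $[-U,U)^{n+1}$ into cells $q=h_j(\nu+[0,1)^{n+1})$ with $\nu\in\Z^{n+1}$. For $(x,t)$ in such a cell, put
\[
F_j(x,t,z):=\sum_{\kappa\in\Z^m}F(h_j\nu,h_j\kappa)\Lambda(z/h_j-\kappa).
\]
Then $|F-F_j|\le Ch_j$. Also $F_j$ is $C$-Lipschitz in $z$, because on each simplex its partial derivatives are difference quotients of $F$. Set $f_0:=F_0$ and $f_j:=F_j-F_{j-1}$ for $j\ge1$. We have
\begin{equation}\label{eq:fj}
|f_j|\le C\min\{1,2^kh_j\},\qquad|f_j(x,t,z)-f_j(x,t,z')|\le C|z-z'|.
\end{equation}
Both the partitions and the triangulations are nested. Hence there are $c_{q,\kappa}\in\R^m$ such that
\begin{equation}\label{eq:nodal}
f_j(x,t,z)=\sum_{\kappa\in\Z^m}c_{q,\kappa}\Lambda(z/h_j-\kappa),\qquad(x,t)\in q\in\mathcal Q_j.
\end{equation}

We retain each cell $q\in\mathcal Q_j$ independently with probability
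\[
\pi_j:=\min\{1,\delta^{-\gamma}h_j^{\bar d}\}.
\]
Put $w_q:=1/\pi_j$ if $q$ is retained and $w_q:=0$ otherwise. Let $w_j(x,t):=w_q$ on $q\in\mathcal Q_j$, so that $\E w_j=1$. The amount of data to be stored is measured by
\[
M:=\delta^{-1}+\sum_{j=0}^kh_j^{-m}\,\#\{q\in\mathcal Q_j:w_q\ne0\}.
\]
Since $\gamma\ge1$ and $\#\mathcal Q_j\le Ch_j^{-n-1}$,
\begin{equation}\label{eq:EM}
\E M\le Ck\delta^{-\gamma}.
\end{equation}
The following estimate is the core of the proof.

\begin{lemma}\label{lem:sampling}
For every measurable $\chi:[0,T]\to[0,16]$ and $0\le j\le k$,
\[
\cE\bigl[\cI(\chi(w_j-1)f_j[u])\bigr]\le C^k\delta\quad\text{on }Q.
\]
\end{lemma}

\begin{proof}
If $\pi_j=1$, the left side vanishes. Otherwise $h:=h_j$ satisfies $\delta\le h\le\delta^{\gamma/\bar d}$, and $\pi_j=\delta^{-\gamma}h^{\bar d}$. For an interval $I\subset[0,t]$, let
\[
X_I(t):=\int_IP(t-s)\bigl(\chi(w_j-1)f_j[u]\bigr)(s)\,ds.
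\]
By \eqref{eq:fj} and $\E|w_j-1|\le2$,
\begin{equation}\label{eq:trivial}
\cE[X_I](x,t)\le C2^kh|I|.
\end{equation}
This is sufficient when $|I|\le2\tau_*$, where $\tau_*:=\delta/h$. We claim that
\begin{equation}\label{eq:claim}
\cE[X_I](x,t)\le C^k\delta\quad\text{if }I\subset[t-2\tau,t-\tau]\cap[t/4,t]\text{ and }\tau_*\le\tau\le T.
\end{equation}

\emph{The claim implies the lemma.} Split $[t/2,t]$ at the points $t-2^i\tau_*$, $i\ge0$. This gives $O(k^2)$ intervals, each covered by \eqref{eq:trivial} or \eqref{eq:claim}. Split $[0,t/2]$ into an initial interval of length at most $2\tau_*$ and $O(k^2)$ intervals $I=[\tau,2\tau]$ with $\tau=2^{-i}t\ge\tau_*$ and $i\ge2$. For the latter, \eqref{eq:claim} applies at time $3\tau$, and $X_I(t)=P(t-3\tau)X_I(3\tau)$. Therefore
\[
\cE[X_I](x,t)\le\int_\Omega p(t-3\tau,x,y)\,\cE[X_I](y,3\tau)\,dy\le C^k\delta.
\]
Summing over the intervals proves the lemma.

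\emph{Proof of the claim.} Take $\cX'$ from Lemma~\ref{lem:local} at the point $(x,t)$, with $\kappa=k^2$. By \eqref{eq:fj}, replacing $u_0$ with its representative in $\cX'$ changes $X_I(x,t)$ by at most
\[
C\delta\int_I\int_\Omega p(t-s,x,y)(w_j(y,s)+1)e^{|y-x|/\sqrt t}\,dy\,ds.
\]
This quantity does not depend on $u_0$, and its expectation is at most $C\delta$ by \eqref{eq:gauss}.

For a fixed element of $\cX'$, each component of $X_I(x,t)$ has the form $\sum_q(w_q-1)a_q$ with deterministic $a_q$. By \eqref{eq:gauss} and \eqref{eq:fj},
\[
\sum_q|a_q|\le C2^kh\tau,\qquad\max_q\frac{|a_q|}{\pi_j}\le C2^khV,\qquad
V:=\frac{\tau^{-n/2}h^n\min\{h,\tau\}}{\pi_j}.
\]
Thus the summands are independent, centered and bounded by $C2^khV$, and their total variance is at most $C(2^kh)^2\tau V$. Bernstein's inequality and a union bound \cite[Chapter 2]{BLM} give
\[
\E\max_{\cX'}|X_I(x,t)|\le C2^kh\,(\sqrt{\tau V}+V)\log(2m\#\cX')\le C^kh(\sqrt{\tau V}+V).
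\]
We use this bound if $V\le\tau$, and \eqref{eq:trivial} if $V>\tau$. In both cases
\[
\cE[X_I](x,t)\le C\delta+C^kh\sqrt{\tau V}.
\]
It remains to prove that
\begin{equation}\label{eq:exponent}
h^2\tau V=\delta^\gamma h^{1-m}\tau^{1-n/2}\min\{h,\tau\}\le C\delta^2.
\end{equation}

We may assume $\tau\le1$, since the range $1\le\tau\le T$ only affects the constant. Write $h=\delta^{\beta_1}$, $\tau=\delta^{\beta_2}$ and $\beta_0:=\gamma/\bar d<1$. It suffices to show that
\[
\Psi(\beta_1,\beta_2):=2+(m-1)\beta_1+(n/2-1)\beta_2-\max\{\beta_1,\beta_2\}\le\gamma
\]
on the triangle $\beta_1\ge\beta_0$, $\beta_2\ge0$, $\beta_1+\beta_2\le1$. The function $\Psi$ is affine on either side of the diagonal. We therefore need only check the three vertices and the two points where the diagonal can meet the boundary:
\begin{gather*}
\Psi(1,0)=m,\qquad\Psi(\tfrac12,\tfrac12)=\tfrac{n+2m+2}{4},\qquad\Psi(\beta_0,0)=\gamma+2-(n+3)\beta_0,\\
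\Psi(\beta_0,\beta_0)=\gamma+2-\tfrac{n+8}{2}\beta_0,\qquad\Psi(\beta_0,1-\beta_0)\le\gamma+\tfrac n2(1-3\beta_0).
\end{gather*}
By \eqref{eq:gamma}, the first two values are at most $\gamma$, and $\beta_0\ge\max\{\frac2{n+3},\frac4{n+8},\frac13\}$. Hence all five are at most $\gamma$, which proves \eqref{eq:exponent}.
\end{proof}

\medskip
\noindent{\bf Step 2. Time pulses and spectral truncation.}

The weights $w_j$ can be large, so we do not rely on \eqref{eq:tailY} to truncate the sampled Duhamel term. Instead, we switch the reaction on in short pulses and read the result after the high modes have decayed. For a \emph{phase} $a\in\{0,\dots,7\}$, define
\[
\cT_a:=\bigcup_{l\ge0}\delta\bigl[l+\tfrac a8,\,l+\tfrac{a+1}8\bigr),\qquad
\chi_a:=16\sum_{l\ge1}\mathbf 1_{\delta[l+\frac a8,\,l+\frac a8+\frac1{16})}.
\]
The sets $\cT_a$ are disjoint, and $\chi_a$ vanishes outside $\cT_a\cap[\delta,\infty)$. Moreover,
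\begin{equation}\label{eq:gap}
t\notin\cT_a,\quad s<t,\quad\chi_a(s)\ne0\quad\Longrightarrow\quad t-s\ge\delta/16.
\end{equation}
The sampled reaction term with phase $a$ is
\begin{equation}\label{eq:G}
G(x,t,z):=\chi_a(t)\sum_{j=0}^kw_j(x,t)f_j(x,t,\clip z).
\end{equation}
It satisfies $|G|\le Ck\delta^{-\bar d}$. By \eqref{eq:Nrange} we have $\delta N^{2/n}\ge\delta^{-1/2}$. Hence \eqref{eq:tailinf} and \eqref{eq:gap} give, for every measurable $v$ and every $u_0\in\cX$,
\begin{equation}\label{eq:trunc}
\begin{aligned}
\|((\cI-\cI_N)G[v])(t)\|_\infty&\le Ck\delta^{-\bar d-n/4}e^{-c\delta^{-1/2}}\le C\delta&&(t\notin\cT_a),\\
\|(P(t)-P_N(t))u_0\|_\infty&\le C\delta&&(t\ge\delta).
\end{aligned}
\end{equation}

Next we show that the pulses cost little:
\begin{equation}\label{eq:pulse}
\|\cI((\chi_a-1)F[u])\|_{L^\infty(Q)}\le Ck^2\delta.
\end{equation}
By \eqref{eq:gauss}, $\|P(s')-P(s)\|_{L^\infty\to L^\infty}\le C\min\{1,(s'-s)/s\}$ for $0<s<s'\le T$. If also $s'-s\le\delta$, the mild formulation gives
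\[
\|u(s')-u(s)\|_\infty\le C\frac\delta s+C\delta+C\int_0^s\min\Bigl\{1,\frac\delta\tau\Bigr\}d\tau\le C\delta\Bigl(\frac1s+k^2\Bigr).
\]
On an interval $[l\delta,(l+1)\delta]\subset[\delta,t-\delta]$, the map $s\mapsto P(t-s)F[u](s)$ therefore has oscillation in $L^\infty$ at most
\[
C\Bigl(\frac{\delta}{t-(l+1)\delta}+\frac1l+k^2\delta\Bigr).
\]
The function $\chi_a-1$ is bounded and has mean zero on each such interval, so together these intervals contribute at most $Ck^2\delta$. The rest of $[0,t]$ has length at most $3\delta$. This proves \eqref{eq:pulse}.

Since
\[
G[u]-F[u]=\sum_{j=0}^k\chi_a(w_j-1)f_j[u]+\chi_a(F_k-F)[u]+(\chi_a-1)F[u],
\]
Lemma~\ref{lem:sampling} and \eqref{eq:pulse} yield
\begin{equation}\label{eq:consistency}
\cE\bigl[\cI(G[u]-F[u])\bigr]\le C^k\delta\quad\text{on }Q.
\end{equation}

\medskip
\noindent{\bf Step 3. Realization of the sampled reaction term.}

We need a version of a known construction \cite{SYZ,DDFHP} with control of the parameters.

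\begin{lemma}\label{lem:1d}
Let $V\ge2$, and let $f:\R\to[-V,V]$ be continuous, piecewise linear and compactly supported. Suppose that $f$ has at most $K$ breakpoints, which lie in $[-V,V]$ and are $1/V$-separated. Then $f$ is computed by a ReLU network with $O(1)$ layers, $O(\sqrt K)$ neurons and parameters bounded by $V^{O(1)}$.
\end{lemma}

\begin{proof}
Expand $f$ in the hat functions of its breakpoints $t_i$. Treating the two signs separately, we may assume that all coefficients $v_i$ are nonnegative. The $i$th term is $(\min\{\ell_i^-,\ell_i^+\})_+$, where
\[
\ell_i^-(y):=v_i\frac{y-t_{i-1}}{t_i-t_{i-1}},\qquad\ell_i^+(y):=v_i\frac{t_{i+1}-y}{t_{i+1}-t_i}.
\]
Divide the terms into consecutive groups of size $K':=\lceil\sqrt K\rceil$, padding the last group with zeros. It suffices to realize the sum over every third group. The hats of these groups span disjoint closed intervals.

For $1\le b\le K'$, define continuous piecewise linear functions $g_b^\pm$ as follows. On the interval of a group, $g_b^\pm$ equals the function $\ell^\pm$ of the $b$th member. It vanishes at the midpoint of each gap between intervals and is affine on each half of the gap. On the two unbounded ends it continues affinely.

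We have $g_b^-\le0$ at the left endpoints of the intervals and $g_b^+\le0$ at the right endpoints. It follows that $\min\{g_b^-,g_b^+\}\le0$ outside the intervals, so the desired sum is $\sum_b(\min\{g_b^-,g_b^+\})_+$. All the $g_b^\pm$ have their breakpoints in one set of $O(\sqrt K)$ points. A single hidden layer with $O(\sqrt K)$ neurons therefore computes all of them, with coefficients $V^{O(1)}$. Two more layers compute the minima and the positive parts.
\end{proof}

\begin{lemma}\label{lem:net}
For every outcome of the sampling there is a ReLU network $\widehat G:\R^{\bar d}\to\R^m$ with at most $C$ layers, at most $Ck^3\sqrt M$ neurons and parameters bounded by $\delta^{-C}$, such that
\begin{equation}\label{eq:neterr}
\Bigl\|\sup_{z\in\R^m}|\widehat G(\cdot,\cdot,z)-G(\cdot,\cdot,z)|\Bigr\|_{L^2(Q)}\le\delta^{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta:=\delta^{6\bar d}$. We realize one component of the $j$th term of \eqref{eq:G} and then add the results. The network first computes $y:=\clip z/h_j$. Only the $O(h_j^{-m})$ nodes $\kappa$ with $|\kappa|_\infty\le U/h_j$ then contribute to \eqref{eq:nodal}.

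\emph{The cell and the pulse.} Replace each jump of $\lfloor(x,t)/h_j\rfloor$, taken coordinatewise, and of $\chi_a/16$ by a linear ramp of length $\eta$. Call the resulting functions $\hat\nu$ and $\hat\chi$. They are exact outside a subset of $Q$ of measure at most $C\eta/\delta$.

\emph{The node.} Fix a residue class $r\in\{0,1,2\}^m$ modulo $3$. Let the $i$th coordinate of $\hat\kappa_r(y)$ equal $l$ when $|y_i-l|\le1$ for an integer $l\equiv r_i$, and be affine in $y_i$ in between. Define
\[
\Lambda_r(y):=\min\Bigl\{\Lambda(y-\hat\kappa_r(y)),\ \min_{1\le i\le m}\sum_{l\equiv r_i}(1-|y_i-l|)_+\Bigr\}.
\]
Since $\Lambda(y)\le(1-|y_i|)_+$ for each $i$, we have $\Lambda_r(y)=\sum_{\kappa\equiv r}\Lambda(y-\kappa)$. When this sum is positive, its only nonzero term is the one with $\kappa=\hat\kappa_r(y)$.

\emph{The coefficient.} The chosen component of $16w_qc_{q,\kappa}$ has modulus at most $C\delta^{-\bar d}$. Expanding its positive and negative parts in binary, we write it, with error at most $\eta$, as $\sum_le_l\,b_l(q,\kappa)$. The sum has $O(k^2)$ terms and $b_l(q,\kappa)\in\{0,1\}$. The $e_l$ are signed powers of two that do not depend on $(q,\kappa)$, and $\sum_l|e_l|\le C\delta^{-\bar d}$.

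Choose an affine map $\iota(\nu,\kappa)$ with integer coefficients of size at most $\delta^{-C}$ that is injective on the pairs of cell indices and contributing nodes. Let $\hat b_l:\R\to[0,1]$ be affine between consecutive integers, equal to $b_l(q,\kappa)$ at $\iota(\nu,\kappa)$ when $q$ is retained, and zero at all other integers. It has $O(M)$ breakpoints.

The network outputs
\[
\sum_r\sum_le_l\min\bigl\{\hat b_l\bigl(\iota(\hat\nu(x,t),\hat\kappa_r(y))\bigr),\ \Lambda_r(y),\ \hat\chi(t)\bigr\}.
\]
Where $\hat\nu$ and $\hat\chi$ are exact, each minimum equals the product of its three arguments: either $\Lambda_r(y)=0$, or the other two arguments lie in $\{0,1\}$. After summing over $j$, the error is thus at most $Ck\eta$ for all $z$, outside a subset of $Q$ of measure at most $Ck\eta/\delta$. On that subset it is at most $Ck\delta^{-\bar d}$. This gives \eqref{eq:neterr} for large $k$.

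Apart from affine maps, and maxima and minima of boundedly many numbers, we have used $O(k^3)$ univariate functions, composed to bounded depth. Each has $O(M)$ breakpoints on the bounded range where it is evaluated, because $M\ge\delta^{-1}$. Lemma~\ref{lem:1d} with $V=\delta^{-C}$ gives the stated complexity.
\end{proof}

By \eqref{eq:tailinf}, \eqref{eq:Nrange} and \eqref{eq:neterr}, every measurable $v$ satisfies
\begin{equation}\label{eq:netduhamel}
\|\cI_N(\widehat G[v]-G[v])\|_{L^\infty(Q)}\le CN^{1/2}\delta^{n+1}\le C\delta.
\end{equation}

\medskip
\noindent{\bf Step 4. Picard iteration and approximation error.}

We first estimate a single step with phase $a$. Let $v$ be a random continuous function that depends on $u_0$ and is independent of the weights defining $G$. Suppose that $e\ge0$ is continuous and that $\cE[\clip v-u](y,s)\le e(s)$ whenever $\chi_a(s)\ne0$. By \eqref{eq:fj},
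\[
|G[v]-G[u]|\le C\chi_a\Bigl(\sum_{j=0}^kw_j\Bigr)\sup_{u_0\in\cX}|\clip v-u|.
\]
By independence, the right side has expectation at most $Ck\,e(s)$ at $(y,s)$. Now write
\begin{align*}
\cI_N\widehat G[v]-\cI F[u]={}&\cI_N(\widehat G[v]-G[v])+(\cI_N-\cI)G[v]\\
&+\cI(G[v]-G[u])+\cI(G[u]-F[u]).
\end{align*}
From \eqref{eq:netduhamel}, \eqref{eq:trunc} and \eqref{eq:consistency} we obtain
\begin{equation}\label{eq:onestep}
\cE\bigl[\cI_N\widehat G[v]-\cI F[u]\bigr](x,t)\le C^k\delta+C_1k\int_0^te(s)\,ds,\qquad t\notin\cT_a.
\end{equation}

\emph{One run.} Fix $a\in\{1,\dots,7\}$, and let $l_*$ be the least even integer with $l_*\ge2k^2/\log_2k$. Let $\widehat G_1,\dots,\widehat G_{l_*}$ come from independent samples, where $\widehat G_l$ has phase $a_l:=0$ for odd $l$ and $a_l:=a$ for even $l$. Define
\begin{equation}\label{eq:picard}
v_0:=P_Nu_0,\qquad y_l:=\cI_N\widehat G_l[v_{l-1}],\qquad v_l:=P_Nu_0+y_l.
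\end{equation}
For a sufficiently large constant $C_2$, put
\[
e_l(t):=C_2^k\delta\sum_{i<l}\frac{(C_1kt)^i}{i!}+2U\sqrt m\,\frac{(C_1kt)^l}{l!},
\]
so that $e_l(t)=C_2^k\delta+C_1k\int_0^te_{l-1}$. Clearly $\cE[\clip v_0-u]\le e_0$ on $Q$. For $l\ge1$ and $t\notin\cT_{a_l}$, we claim that
\[
\cE[y_l-\cI F[u]](x,t)\le e_l(t),\qquad\text{and}\qquad\cE[\clip v_l-u](x,t)\le e_l(t)\ \text{ if }t\ge\delta.
\]
Indeed, $\chi_{a_l}$ vanishes on $[0,\delta)$ and on $\cT_{a_{l-1}}$. By induction, \eqref{eq:onestep} therefore applies with $v=v_{l-1}$ and $e=e_{l-1}$. This gives the first bound. The second follows from \eqref{eq:onestep}, the second line of \eqref{eq:trunc}, and $|\clip v_l-u|\le|v_l-u|$.

For large $k$ we have $(C_1kT)^{l_*}/l_*!\le(3C_1kT/l_*)^{l_*}\le k^{-l_*/2}\le\delta$. The sum in $e_{l_*}$ is at most $\exp(C_1kT)$. Thus the result $y^{(a)}:=y_{l_*}$ of the run satisfies
\begin{equation}\label{eq:run}
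\cE[y^{(a)}-\cI F[u]](x,t)\le C_3^k\delta,\qquad t\notin\cT_a.
\end{equation}

\emph{The median of seven runs.} Estimate \eqref{eq:run} controls only a first moment, and it omits the times in $\cT_a$. A median removes both defects. Perform the runs $a=1,\dots,7$ independently, let $\bar y$ be the componentwise median of $y^{(1)},\dots,y^{(7)}$, and set
\begin{equation}\label{eq:Gamma}
\Gamma(u_0):=P_Nu_0+\bar y.
\end{equation}
Put $Z_a:=\sup_{u_0}|y^{(a)}-\cI F[u]|$ and $Z:=\sup_{u_0}|\bar y-\cI F[u]|_\infty$, where $|\cdot|_\infty$ is the maximum norm on $\R^m$.

Fix $(x,t)\in Q$, and choose six runs with $t\notin\cT_a$. If $Z(x,t)>\lambda$, then at least four of the seven numbers $Z_a(x,t)$ exceed $\lambda$, and at least three of these belong to the chosen runs. By independence, Markov's inequality and \eqref{eq:run},
\[
\mathbb P(Z(x,t)>\lambda)\le\binom63\Bigl(\frac{C_3^k\delta}{\lambda}\Bigr)^3.
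\]
Integrating this tail bound gives $\E\|Z\|_{L^2(Q)}^2\le C(C_3^k\delta)^2$.

With probability at least $1/3$, neither $\|Z\|_{L^2(Q)}^2$ nor the sum of the $7l_*$ storage counts $M$ exceeds three times its mean. Fix such an outcome. By \eqref{eq:tailY} and \eqref{eq:EM}, there are constants $C_0,C_4\ge2$ such that
\begin{equation}\label{eq:total}
\dist(\Gamma,\Gamma_F^+)\le C_4N^{-1/n}+C_0^k\delta,
\end{equation}
and each of the samples satisfies $M\le C^k\delta^{-\gamma}$.

\medskip
\noindent{\bf Final step.}

We represent \eqref{eq:Gamma} in the form of Definition~\ref{def:NO}, following \cite{FOW}. The input layer produces $(x,t,P_Nu_0)$. Any signed quantity $z$ passes through a hidden layer as the pair $(\operatorname{ReLU}z,\operatorname{ReLU}(-z))$.

The seven runs are performed one after another. Meanwhile $x$, $t$, $P_Nu_0$ and the results of completed runs are carried along in a bounded number of channels. Each step of \eqref{eq:picard} consists of the layers of $\widehat G_l$, in which $C^{(\ell,1)}=0$, followed by one layer that applies $\cI_N$ to the $m$ outputs of $\widehat G_l$. The median is a fixed composition of maxima and minima. Lemma~\ref{lem:net} therefore gives
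\begin{equation}\label{eq:complexity}
L(\Gamma)\le\frac{Ck^2}{\log k},\qquad H(\Gamma)\le C^k\delta^{-\gamma/2},\qquad S(\Gamma)\le CH(\Gamma)^2,\qquad B(\Gamma)\le\delta^{-C}.
\end{equation}

It suffices to treat small $\epsilon$. Let $N:=\lceil(2C_4/\epsilon)^n\rceil$, and let $k$ be the least positive integer with $C_0^k2^{-k^2}\le\epsilon/2$. Then
\[
k=\sqrt{\log_2\epsilon^{-1}}+O(1),\qquad 2C_0^k\epsilon^{-1}\le\delta^{-1}\le(4C_0)^k\epsilon^{-1}.
\]
In particular \eqref{eq:Nrange} holds for small $\epsilon$. The theorem now follows from \eqref{eq:total} and \eqref{eq:complexity}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $\mathbf e$ be the first unit vector of $\R^m$, and let $\cI^{(1)}$ be the scalar Duhamel operator of $A_1$.

\medskip
\noindent{\bf Step 1. The spectral rank.}

Let $N=N(\Gamma)$. Choose $2N$ disjointly supported copies $\psi_i\in C_c^\infty(\Omega,[0,1])$ of a fixed bump function, rescaled to diameter $cN^{-1/n}$. The vectors $b\in[-1,1]^{2N}$ with $\Pi_N\sum_ib_i\psi_i=0$ form a nonempty polytope, cut out of the cube by $N$ linear equations. A vertex $b$ of this polytope has at least $N$ coordinates equal to $\pm1$.

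For this $b$, the function $u_0:=U_0\sum_ib_i\psi_i\mathbf e$ belongs to $\cX$ and satisfies $\|u_0\|_{L^2}\ge c$ and $\langle Au_0,u_0\rangle\le CN^{2/n}\|u_0\|_{L^2}^2$. Jensen's inequality for the spectral measure gives $\|P(t)u_0\|_{L^2}^2\ge c\exp(-CtN^{2/n})$. Hence $\|Pu_0\|_Y\ge cN^{-1/n}$.

Since $\Pi_Nu_0=0$, we have $\Gamma(u_0)=\Gamma(0)$. Subtracting the mild formulations for the initial data $u_0$ and $0$, we find
\[
\|Pu_0\|_Y\le(1+TL_F)\|\Gamma_F^+(u_0)-\Gamma_F^+(0)\|_Y\le2(1+TL_F)\dist(\Gamma,\Gamma_F^+).
\]
This proves (i).

\medskip
\noindent{\bf Step 2. Coordinates in which free solutions are affine.}

Take $\phi_1>0$ in $\Omega$, and put
\[
y_j(x,t):=e^{-td_1(\mu_j-\mu_1)}\frac{\phi_j(x)}{\phi_1(x)},\qquad
\Theta(x,t,z):=\Bigl(\frac{e^{t(d_i\mu_1+\lambda_i)}(\clip z)_i}{\phi_1(x)}\Bigr)_{i=1}^m.
\]
At any point $(x_0,t_0)\in Q$, the gradients $\nabla_{x,t}y_j$ span $\R^{n+1}$. To see this, let $(\xi,\sigma)\in\R^n\times\R$ be orthogonal to all of them. Then the functional
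\[
f\mapsto\xi\cdot\nabla(f/\phi_1)(x_0)+\sigma d_1\frac{(\Delta f+\mu_1f)(x_0)}{\phi_1(x_0)}
\]
vanishes on every $\phi_j$. The eigenfunction expansion of $f\in C_c^\infty(\Omega)$ converges in the domain of every power of $\Delta$, and hence in $C^2_{\mathrm{loc}}(\Omega)$ by interior regularity. The functional therefore vanishes on $C_c^\infty(\Omega)$. This forces $\sigma=0$ and then $\xi=0$.

Consequently, there are indices $j_1,\dots,j_{n+1}$ and a closed cube $R_0\subset Q$, of side $r_0$, near which $y:=(y_{j_1},\dots,y_{j_{n+1}})$ is a smooth diffeomorphism. Choose $c_0>0$ so small that
\[
u_{a,\beta}:=a\phi_1+\sum_{l=1}^{n+1}\beta_l\phi_{j_l}\mathbf e\in\cX\qquad\text{for }a\in[-c_0,c_0]^m,\ \beta\in[-c_0,c_0]^{n+1}.
\]
By construction,
\begin{equation}\label{eq:affine}
\Theta[Pu_{a,\beta}]=a+(\beta\cdot y)\,\mathbf e.
\end{equation}

\medskip
\noindent{\bf Step 3. A packing for the linearized problem.}

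For a reaction term $G$, define the seminorm
\[
|G|_*:=\sup_{u_0\in\cX}\|\cI G[Pu_0]\|_Y.
\]
Let $h$ be a small power of $1/4$, and let $(r,\theta)$ be one of $(1,1)$, $(h^{1/2},h)$ and $(h,h)$. Divide $R_0$ into boxes $R$ with spatial side $r_0r$ and temporal side $r_0\theta$. Let $\zeta_R$ be rescaled copies of a fixed smooth cutoff, supported in the interior of $R$ and equal to $1$ on the concentric box $\frac12R$.

Since $\theta\ge r^2$, we have $\|(-\partial_t+A_1)\zeta_R\|_{L^2}^2\le Cr^{-4}|R|$. Also $\langle f,\zeta_R\rangle=\langle\cI^{(1)}f,(-\partial_t+A_1)\zeta_R\rangle$. Applying the Cauchy-Schwarz inequality on each box gives
\begin{equation}\label{eq:dual}
\|\cI^{(1)}f\|_{L^2(Q)}^2\ge\frac{cr^4}{|R|}\sum_R|\langle f,\zeta_R\rangle|^2,\qquad f\in L^2(Q,\mathbb C).
\end{equation}

We choose cells $q$ in one of two ways. In \emph{case A}, the cells are the boxes $\frac12R$. In \emph{case B}, each $\frac12R$ is divided into cubes of side $r_0h/2$. Let $\psi_q\ge0$ be rescaled copies of a fixed smooth bump, supported in the interior of $q$. In both cases $|\nabla_{x,t}\psi_q|\le C/h$. With a constant $C_5\ge1$ to be fixed below, let
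\[
\cW:=\frac\pi{c_0}\Z^m\cap\Bigl[\frac{C_5}h,\frac{2C_5}h\Bigr]^m.
\]
The number $M$ of pairs $(\omega,q)$ with $\omega\in\cW$ satisfies $M\asymp\#\cW/|q|\asymp h^{-m}/|q|$. For $g=(g_{\omega,q})\in\R^M$, put $f_\omega:=\sum_qg_{\omega,q}\psi_q$ and
\[
G_g(x,t,z):=\frac h{\sqrt{\#\cW}}\sum_{\omega\in\cW}f_\omega(x,t)\cos(\omega\cdot\Theta(x,t,z))\,\mathbf e.
\]
We claim that
\begin{equation}\label{eq:coercive}
|G_g|_*\ge c\,\eta\,\frac{|g|}{\sqrt M},\qquad\eta:=hr^2\Bigl(\frac{|q|}{|R|}\Bigr)^{1/2}.
\end{equation}
The functions $a\mapsto e^{\pm\mathrm i\omega\cdot a}$, $\omega\in\cW$, are mutually orthogonal on $[-c_0,c_0]^m$. Averaging over $a$ and using \eqref{eq:affine} and \eqref{eq:dual}, we obtain, for each $\beta\in[-c_0,c_0]^{n+1}$,
\begin{equation}\label{eq:average}
\begin{aligned}
|G_g|_*^2&\ge\frac{h^2}{2\#\cW}\sum_\omega\|\cI^{(1)}(f_\omega e^{\mathrm i\omega_1\beta\cdot y})\|_{L^2(Q)}^2\\
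&\ge\frac{ch^2r^4}{\#\cW\,|R|}\sum_{\omega,R}\Bigl|\int_Rf_\omega e^{\mathrm i\omega_1\beta\cdot y}\,dx\,dt\Bigr|^2.
\end{aligned}
\end{equation}
In case A we take $\beta=0$. The last sum is then at least $c|q|^2|g|^2$, and \eqref{eq:coercive} follows.

In case B we average over $\beta$. The integral over $R$ is the Fourier transform, at $\omega_1\beta$, of
\[
\tilde f:=\bigl(\mathbf 1_Rf_\omega/|\det\nabla_{x,t}y|\bigr)\circ y^{-1}.
\]
Since the $\psi_q$ have disjoint supports, $\|\nabla\tilde f\|_{L^2}\le C_6h^{-1}\|\tilde f\|_{L^2}$, where $C_6$ does not depend on $C_5$. By Plancherel's theorem and Chebyshev's inequality, at least half of the squared $L^2$ norm of this Fourier transform lies in the ball of radius $2C_6/h$ about the origin. Fix $C_5\ge2C_6/c_0$. As $\beta$ varies, $\omega_1\beta$ ranges over a cube that contains this ball and has volume at most $Ch^{-n-1}$. The average of the squared integral is therefore at least $ch^{n+1}\|f_\omega\|_{L^2(R)}^2$. Since $|q|\asymp h^{n+1}$, the average of the last sum in \eqref{eq:average} is again at least $c|q|^2|g|^2$. This proves \eqref{eq:coercive}.

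Up to constants, five of the possible choices give the following values.
\[
\begin{array}{cc|ccc}
\text{case}&(r,\theta)&\eta&M&\gamma'\text{ with }M\asymp\eta^{-\gamma'}\\\hline
\text{A}&(1,1)&h&h^{-m}&m\\
\text{A}&(h^{1/2},h)&h^2&h^{-m-n/2-1}&(n+2m+2)/4\\
\text{B}&(1,1)&h^{(n+3)/2}&h^{-\bar d}&2\bar d/(n+3)\\
\text{B}&(h^{1/2},h)&h^{(n+8)/4}&h^{-\bar d}&4\bar d/(n+8)\\
\text{B}&(h,h)&h^3&h^{-\bar d}&\bar d/3
\end{array}
\]
The largest entry in the last column is $\gamma$. We use the corresponding row, so that $M\asymp\eta^{-\gamma}$.

Now let $g\in\{\pm1\}^M$ be uniformly random. We have $G_g=h\sum_q\psi_q\,t_q(\Theta)\,\mathbf e$, where
\[
t_q(a):=(\#\cW)^{-1/2}\sum_\omega g_{\omega,q}\cos(\omega\cdot a).
\]
At each point $a$, the quantities $t_q$ and $h\partial_it_q$ are sums of independent signs whose squared coefficients add up to at most $C$. They are periodic in $a$, with Lipschitz constants at most $Ch^{-1-m/2}$. Apply Hoeffding's inequality on a grid of mesh $h^{1+m/2}$, and take a union bound over grid points and cells. With probability at least $1/2$,
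\[
\|t_q\|_\infty+h\|\nabla t_q\|_\infty\le C\sqrt{\log h^{-1}}\qquad\text{for all }q.
\]
For these sign vectors, $G_g$ has supremum norm and Lipschitz constant at most $C\sqrt{\log h^{-1}}$.

A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. A greedy choice therefore gives at least $\frac12e^{M/8}$ of these sign vectors with pairwise distances $|g-g'|\ge\sqrt M$. We divide the corresponding maps $G_g$ by $C\sqrt{\log h^{-1}}$ and apply \eqref{eq:coercive} to $g-g'$. This yields a set $\mathcal G$ of reaction terms, with supremum norms and Lipschitz constants at most $1$, such that
\begin{equation}\label{eq:linpack}
\log\#\mathcal G\ge c\eta^{-\gamma},\qquad|G-G'|_*>\eta':=\frac{c\eta}{\sqrt{\log h^{-1}}}\quad\text{for distinct }G,G'\in\mathcal G.
\end{equation}

\medskip
\noindent{\bf Step 4. A packing of solution operators.}

Let $\nu(\rho)$ be the largest number of elements of $\mathcal G$ in a closed $|\cdot|_*$-ball of radius $\rho$ centered in $\mathcal G$. Then $\nu(\eta')=1$ and $\nu(C)=\#\mathcal G$. There are $O(\log h^{-1})$ dyadic scales between $\eta'$ and $C$, so some $\rho\ge\eta'$ satisfies
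\[
\log\frac{\nu(2\rho)}{\nu(\rho)}\ge\frac{c\eta^{-\gamma}}{\log h^{-1}}.
\]
Let $G_0$ be the center of a ball attaining $\nu(2\rho)$. Choose a maximal subset $\mathcal G'$ of $\mathcal G$ in this ball whose pairwise distances exceed $\rho$. By maximality, $\#\mathcal G'\ge\nu(2\rho)/\nu(\rho)$.

Put $\sigma:=\min\{M_F/2,L_F/2,1/(32T)\}$, and consider $F=\sigma(G-G_0)$ for $G\in\mathcal G'$. These maps belong to $\cF$, are $2\sigma$-Lipschitz, and satisfy $|F|_*\le2\sigma\rho$. For $v:=\Gamma_F^+(u_0)-Pu_0=\cI F[Pu_0+v]$ we have
\[
\|v-\cI F[Pu_0]\|_Y\le2\sigma T\|v\|_Y\le\tfrac1{16}\|v\|_Y.
\]
Thus $\|v\|_Y\le2|F|_*\le4\sigma\rho$, and $\|v-\cI F[Pu_0]\|_Y\le\sigma\rho/4$. Any two distinct such maps $F,F'$ therefore satisfy
\[
\dist(\Gamma_F^+,\Gamma_{F'}^+)\ge|F-F'|_*-\sigma\rho/2\ge\sigma\eta'/2.
\]
Given a small $\epsilon$, let $h$ be the smallest power of $1/4$ with $\sigma\eta'/2>4\epsilon$. Then $\log h^{-1}\asymp\log\epsilon^{-1}$ and $\eta\le C\epsilon\sqrt{\log\epsilon^{-1}}$. We have found at least
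\begin{equation}\label{eq:packing}
\exp\bigl(c\,\epsilon^{-\gamma}(\log\epsilon^{-1})^{-1-\gamma/2}\bigr)
\end{equation}
solution operators $\Gamma_F^+$, $F\in\cF$, at pairwise distances greater than $4\epsilon$.

\medskip
\noindent{\bf Final step.}

Let $\mathcal N$ be the set of neural operators, of any rank, that obey the four bounds in (ii). We show that $\mathcal N$ is covered by at most
\begin{equation}\label{eq:cover}
\exp\bigl(C\min\{S,H^2\}\,L\log(BH/\epsilon)\bigr)
\end{equation}
balls of radius $\epsilon$.

Put $V:=CB^2H^2$. With respect to the $L^2(Q)$ norms, the hidden and output layers are $V$-Lipschitz, and $\|U^{(\ell)}\|\le(2V)^\ell$ for $u_0\in\cX$. Round each parameter toward zero to a multiple of $\tau\in(0,1)$, and replace $N$ by $\min\{N,\lceil\tau^{-n}\rceil\}$. By \eqref{eq:tailY}, this changes $U^{(1)}$ by at most $CV\tau$. It changes the value of any later layer at a given argument $v$ by at most $CV\tau(1+\|v\|)$. By induction over the layers, the output changes by at most $(CV)^{L+1}\tau$.

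Choose $\tau:=\epsilon(CV)^{-L-1}$, so that $\log\tau^{-1}\le CL\log(BH/\epsilon)$. There are at most $(H+1)^L$ sequences of widths and $\lceil\tau^{-n}\rceil$ ranks. Each of the at most $C\min\{S,H^2\}$ nonzero parameters has at most $CH^2$ possible positions and $3B/\tau$ possible values. This proves \eqref{eq:cover}.

Under the hypothesis of (ii), each operator counted in \eqref{eq:packing} lies within $2\epsilon$ of the center of one of these balls, and no two of them can share a center. Comparing \eqref{eq:packing} with \eqref{eq:cover} proves (ii). The lower bound in (iii) is \eqref{eq:packing}. The upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:cover}, both applied with accuracy $\epsilon/2$.\qed

\section{Conclusion}

We have determined the polynomial rates at which the size and the rank of a Laplacian-based neural operator must grow for reaction-diffusion systems with Lipschitz reaction terms. The rank is dictated by the roughness of the initial data. The number of parameters is dictated by the information about $F$ that survives integration along solutions. This amounts to $\epsilon^{-\gamma+o(1)}$ bits, compared with $\epsilon^{-(n+m+1)}$ bits for $F$ itself.

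Some questions remain open. We do not know whether the depth bound is optimal, or whether the factor $e^{C\sqrt{\log\epsilon^{-1}}}$ can be replaced by a power of $\log\epsilon^{-1}$. The lower bounds on $H$ and $S$ are worst-case statements over $\cF$, and they leave room for smaller networks of polynomial depth or with extremely large parameters. Finally, our results concern approximation only, and they do not show that training finds networks of the optimal size.

\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CE} P. Collet and J.-P. Eckmann, The definition and measurement of the topological entropy per unit volume in parabolic PDEs, \emph{Nonlinearity} 12 (1999), 451--473.

\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova, Nonlinear approximation and (deep) ReLU networks, \emph{Constr. Approx.} 55 (2022), 127--172.

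\bibitem{FT} C. Foias and R. Temam, Determination of the solutions of the Navier-Stokes equations by a set of nodal values, \emph{Math. Comp.} 43 (1984), 117--133.

\bibitem{FOW} T. Furuya, R. Ozawa and J.-N. Wang, Approximation theory of Laplacian-based neural operators for reaction-diffusion systems, arXiv:2605.12025, 2026.

\bibitem{FTO} T. Furuya, K. Taniguchi and S. Okuda, Quantitative approximation for neural operators in nonlinear parabolic equations, \emph{ICLR}, 2025; arXiv:2410.02151.

\bibitem{GaMe} M. G. Garroni and J.-L. Menaldi, \emph{Green Functions for Second Order Parabolic Integro-Differential Problems}, Longman, 1992.

\bibitem{GM} A. Gierer and H. Meinhardt, A theory of biological pattern formation, \emph{Kybernetik} 12 (1972), 30--39.

\bibitem{Giles} M. B. Giles, Multilevel Monte Carlo path simulation, \emph{Oper. Res.} 56 (2008), 607--617.

\bibitem{Heinrich} S. Heinrich, Monte Carlo complexity of global solution of integral equations, \emph{J. Complexity} 14 (1998), 151--175.

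\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, \emph{Theoret. Comput. Sci.} 43 (1986), 169--188.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959), no.~2, 3--86.

\bibitem{KLM} N. Kovachki, S. Lanthaler and S. Mishra, On universal approximation and error bounds for Fourier neural operators, \emph{J. Mach. Learn. Res.} 22 (2021), no.~290.

\bibitem{Kovachki23} N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar, Neural operator: learning maps between function spaces with applications to PDEs, \emph{J. Mach. Learn. Res.} 24 (2023), no.~89.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

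\bibitem{Lanthaler24} S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv:2406.18794, 2024.

\bibitem{LS} S. Lanthaler and A. M. Stuart, The curse of dimensionality in operator learning, arXiv:2306.15924, 2023.

\bibitem{Natterer} F. Natterer, \emph{The Mathematics of Computerized Tomography}, Teubner and Wiley, 1986.

\bibitem{PB} Y. Pan and H. B\"olcskei, Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs, arXiv:2606.27285, 2026.

\bibitem{Pearson} J. E. Pearson, Complex patterns in a simple system, \emph{Science} 261 (1993), 189--192.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'analyse fonctionnelle} 1980--1981, exp.~5.

\bibitem{Rothe} F. Rothe, \emph{Global Solutions of Reaction-Diffusion Systems}, Lecture Notes in Math. 1072, Springer, 1984.

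\bibitem{SZ} R. Salem and A. Zygmund, Some properties of trigonometric series whose terms have random signs, \emph{Acta Math.} 91 (1954), 245--301.

\bibitem{Schaeffer} H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384, 2026.

\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang, Deep network approximation characterized by number of neurons, \emph{Commun. Comput. Phys.} 28 (2020), 1768--1811.

\bibitem{TS} K. Taniguchi and S. Sonoda, Generalization error bounds for Picard-type operator learning in nonlinear parabolic PDEs, arXiv:2605.10277, 2026.

\bibitem{YB} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, \emph{Ann. Statist.} 27 (1999), 1564--1599.

\bibitem{Yar17} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.

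\bibitem{Yar18} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{COLT}, 2018, 639--649.

\end{thebibliography}

\end{document}
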